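\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf D}
\newcommand{\bS}{\mathbf S}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Synchronization of strongly coupled limit cycles:\\ exact criteria and the critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local exponential stability of the synchronous cycle in networks of identical limit cycle oscillators with strong linear coupling. For smooth oscillators and a positive semidefinite inner coupling matrix, we find a necessary and sufficient condition for synchronization on every dissipative network. For a single semistable coupling operator, separable or not, we give a sufficient condition in terms of formal power series, together with the exact order of the synchronization rate. If the oscillators are analytic and the operator has real spectrum, this condition is also necessary, and stability cannot alternate indefinitely as the coupling grows. Two constructions show that it can alternate indefinitely when either hypothesis is dropped.
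\end{abstract}

\section{Introduction}

Networks of self-sustained oscillators are used to model electrically coupled cells, electronic circuits, and mechanical arrays. A basic question about such a network is whether its units will oscillate in unison once their interaction is made strong enough. When only some of the variables of each unit take part in the interaction, the answer depends on the local dynamics as well as on the network.

Medvedev \cite{Med} proved a general sufficient condition. For a dissipative network matrix and a positive semidefinite inner coupling matrix, he showed that the synchronous cycle is exponentially stable at large coupling strength $g$, provided the largest eigenvalue of a certain quadratic form in the uncoupled variables has negative mean. Other general results treat nonsingular inner coupling \cite{PERV,PSK} or give sufficient tests for limit cycles \cite{SAJP}. For singular coupling, the work closest to ours is that of Pogromsky and Nijmeijer \cite{PN}, Panteley and Lor\'{\i}a \cite{PL}, and Lee and Shim \cite{LS}. Their results reach beyond local stability, but they rely on asymptotic stability or contraction of the reduced dynamics that remain at $g=\infty$. The master stability function \cite{PC} decides stability at any given $g$, but it has to be computed separately for each $g$.

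The linearized reduced dynamics may be only neutrally stable. We call this the critical case. It occurs, for instance, for all second order oscillators coupled through their velocities. For time-invariant linear units, the problem is algebraic (see \cite{XS} for synchronizability results). The set of synchronizing values of $g$ then has finitely many components, although their number can be large \cite{DCH}. For limit cycles, the multipliers are transcendental functions of $g$, and it is not even clear that stability settles down as $g\to\infty$.

The goal of this paper is to replace the sufficient condition of \cite{Med} by exact ones that include the critical case. We prove three theorems.
\begin{itemize}
\item Theorem~\ref{thm.one} treats a single semistable coupling operator, which need not be separable or dissipative. Synchronization follows from the positivity of finitely many formal series in $1/g$, and the rate is comparable to an explicit power of $g$. For analytic (or quasianalytic) oscillators and coupling with real spectrum, the converse holds: if the criterion fails, exponential stability fails for every large $g$.
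\item Theorem~\ref{thm.all} characterizes the smooth oscillators and positive semidefinite inner coupling matrices for which the conclusion of \cite{Med} holds, that is, for which every dissipative network synchronizes at large $g$. The condition involves finitely many coefficients and needs no analyticity.
\item Theorem~\ref{thm.sharp} shows that both hypotheses of the converse in Theorem~\ref{thm.one} are needed. In particular, three analytic oscillators on a directed triangle can lose and regain stable synchrony infinitely often as $g\to\infty$.
\end{itemize}
When the linearized reduced dynamics are exponentially stable, synchronization follows from standard singular perturbation theory, and we claim no novelty there.

The key step is to let $g$ be complex and to estimate the slow part of the monodromy matrix up to the vicinity of the imaginary axis. The tools are classical: the Riccati decoupling of slow and fast variables \cite{Chang,KKO}, optimal truncation in the manner of Neishtadt \cite{Nei}, and the uniqueness principle of Watson and Carleman \cite{Koosis}.

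Section~\ref{sec.main} contains the assumptions and the results, and Section~\ref{sec.ex} discusses examples. The criteria are proved in Section~\ref{sec.proof}, and the counterexamples are constructed in Section~\ref{sec.sharp}.

\section{Assumptions and the main results}\label{sec.main}

We write $\rho(M)$ for the spectral radius of a matrix and $\|\cdot\|$ for the supremum norm of a periodic function. The relation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

\subsection{The local dynamics}

Each unit is governed by
\begin{equation}\label{local}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
which has a nonconstant solution $u(t)$ of period $1$. The field $f$ is at least $C^1$ near the orbit of $u$, and we put $A(t)=Df(u(t))$. A cycle is called \emph{exponentially stable} if its multiplier $1$ is simple and all its other multipliers lie in the open unit disc. Nearby solutions then approach the cycle exponentially, with asymptotic phase \cite[Ch.~VI]{Hale}.

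\begin{assum}\label{a.local}
The cycle $u$ of (\ref{local}) is exponentially stable.
\end{assum}

For a nondecreasing sequence $a=(a_j)_{j\ge1}$ with $a_j\ge1$, let $\mathcal C(a)$ consist of the smooth periodic functions $\varphi$ such that $\|\varphi^{(j)}\|\le(Cja_j)^j$ for some $C$ and all $j\ge1$. We call $A$ \emph{quasianalytic} if $A\in\mathcal C(a)$ for a sequence with
\begin{equation}\label{DC}
\sum_{j\ge1}\frac1{ja_j}=\infty .
\end{equation}
If $f$ is real analytic, this holds with $a_j=1$.

\subsection{The coupling operator}

The coupled system of $N\ge2$ units is
\begin{equation}\label{coupled}
\dot x=\big(f(x^{(1)}),\dots,f(x^{(N)})\big)+gDx,\qquad g\ge0,
\end{equation}
where $D\in\R^{Nn\times Nn}$ vanishes on the synchronous subspace $\{\mathbf 1_N\otimes x:x\in\R^n\}$. Thus $\mathbf 1_N\otimes u(t)$ is a solution, the \emph{synchronous cycle}. As in \cite{Med}, let $\bS$ be the $(N-1)\times N$ matrix with $(\bS x)_i=x_{i+1}-x_i$. Define $\hat D$ by $(\bS\otimes I)D=\hat D(\bS\otimes I)$.

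The variational equation of the synchronous cycle restricts to $\dot x=A(t)x$ on the synchronous subspace. On the quotient it is
\begin{equation}\label{trans}
\dot y=\big(I_{N-1}\otimes A(t)+g\hat D\big)y .
\end{equation}
Let $r(g)$ be the largest modulus of a multiplier of (\ref{trans}), and call $\gamma(g)=-\log r(g)$ the \emph{synchronization rate}. The synchronous cycle is exponentially stable if and only if Assumption~\ref{a.local} holds and $r(g)<1$.

\begin{assum}\label{a.D}
The matrix $\hat D$ is nonzero and \emph{semistable}: in some real basis it equals $\diag(0,-J)$, where all eigenvalues of $J$ have positive real parts. We put $l=\dim\ker\hat D$.
\end{assum}

The coupling is \emph{separable} if $D=\bD\otimes\sL$ with $\bD\mathbf 1_N=0$. Then $\hat D=\hat\bD\otimes\sL$, where $\bS\bD=\hat\bD\bS$. Following \cite{Med}, we call $\bD$ \emph{dissipative} if the symmetric part of $\hat\bD$ is negative definite. Assumption~\ref{a.D} holds if $\bD$ is dissipative and $\sL\ne0$ is symmetric positive semidefinite. It also holds for every nonzero symmetric negative semidefinite $D$, for example when different edges of an undirected network couple different variables.

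In the separable case, triangularizing $\hat\bD$ shows that the multipliers of (\ref{trans}) are those of the equations
\begin{equation}\label{master}
\dot y=(A(t)-\sigma\sL)y,\qquad \sigma=g\lambda,
\end{equation}
where $\lambda$ runs over the eigenvalues of $-\hat\bD$ (cf.\ \cite{PC}).

\subsection{The formal monodromy matrix}

In the basis of Assumption~\ref{a.D}, equation (\ref{trans}) reads
\begin{equation}\label{block}
\dot p=B_{11}(t)p+B_{12}(t)q,\qquad \dot q=B_{21}(t)p+(B_{22}(t)-gJ)q,
\end{equation}
with $p\in\R^l$. Define periodic matrices $H_k(t)$ by
\begin{equation}\label{rec}
JH_1=B_{21},\qquad
JH_{k+1}=B_{22}H_k-H_kB_{11}-\dot H_k-\sum_{i=1}^{k-1}H_iB_{12}H_{k-i}.
\end{equation}
Solve
\[
\dot X=\Big(B_{11}+\sum_{k\ge1}\eps^kB_{12}H_k\Big)X,\qquad X(0)=I,
\]
in formal powers of $\eps$, and set $\tilde M(\eps)=X(1)=\sum_{k\ge0}\eps^kM_k$. Here $M_0$ is the monodromy matrix of the \emph{reduced system} $\dot p=B_{11}p$, and the other coefficients follow by quadratures. If $f\in C^{m+1}$, then $M_0,\dots,M_m$ are well defined. The critical case is $\rho(M_0)=1$.

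Define polynomials $\Delta_j$ in the entries of an $l\times l$ matrix $M$ by
\begin{equation}\label{Delta}
\det\big((1+z)I-M\otimes M\big)=\sum_{j=0}^{l^2}\Delta_j(M)z^j .
\end{equation}

\begin{df}
\emph{Condition (P)} holds if each series $\Delta_j(\tilde M(\eps))$, $0\le j\le l^2$, is nonzero and its first nonzero coefficient is positive. We denote the index of that coefficient by $k_j$.
\end{df}

For separable coupling we also need a condition that does not involve the network. Let $\sL\neq0$ be symmetric positive semidefinite. In an eigenbasis of $\sL$, equation (\ref{master}) has the form (\ref{block}) with $\sigma$ in place of $g$. Let $\tilde\sM(\eps)=\sum\eps^k\sM_k$ be its formal monodromy matrix, which acts on $\ker\sL$.

\begin{df}
\emph{Condition (U)} holds if all eigenvalues of $\sM_0$ lie in the closed unit disc and, for each eigenvalue $\mu$ of modulus $1$ and algebraic multiplicity $m$,
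\begin{equation}\label{U}
\det\big(\mu(1+\eps z)I-\tilde\sM(\eps)\big)=\eps^mP_\mu(z)+O(\eps^{m+1}),
\end{equation}
where all roots of the polynomial $P_\mu$ are real and negative. The condition is vacuous if $\ker\sL=\{0\}$.
\end{df}

Condition (U) involves only the coefficients $\sM_k$ with $k\le\dim\ker\sL$.

\subsection{The main results}

\begin{thm}\label{thm.one}
Let Assumptions~\ref{a.local} and \ref{a.D} hold. If $l=0$, the synchronous cycle is exponentially stable for all large $g$. If $l\ge1$ and $f\in C^\infty$, the following hold.
\begin{enumerate}
\item[(a)] Under (P), the synchronous cycle is exponentially stable for all large $g$, and
\[
\gamma(g)\asymp g^{-\kappa},\qquad \kappa=\max_{1\le j\le l^2}\frac{k_0-k_j}{j}.
\]
For this part it suffices that $f\in C^{m+1}$ with $m=\max_jk_j$.
\item[(b)] If $\gamma(g)\ge g^{-K}$ for some $K\ge0$ on an unbounded set of $g$, then (P) holds.
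\item[(c)] Suppose that $A$ is quasianalytic and $D$ has real spectrum. If (P) fails, then $r(g)\ge1$ for all large $g$. Hence (P), exponential stability for all large $g$, and exponential stability for an unbounded set of $g$ are equivalent.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm.all}
Let $f\in C^\infty$ satisfy Assumption~\ref{a.local}, and let $\sL\ne0$ be symmetric positive semidefinite. For the couplings $D=\bD\otimes\sL$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $N$ and every dissipative $\bD$, the synchronous cycle is exponentially stable for all large $g$.
\item[(ii)] Statement (i) holds for $N=3$.
\item[(iii)] Condition (U) holds.
\end{enumerate}
Under (U), for each $\theta_0<\pi/2$ there is $\sigma_0=\sigma_0(f,\sL,\theta_0)>0$ with the following property. For any $N$ and $\bD$, dissipative or not, the synchronous cycle is exponentially stable whenever all eigenvalues $\lambda$ of $-\hat\bD$ satisfy $|\arg\lambda|\le\theta_0$ and $g|\lambda|\ge\sigma_0$.
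\end{thm}

We say that \emph{stability alternates} if both $\{g:r(g)<1\}$ and $\{g:r(g)>1\}$ are unbounded.

\begin{thm}\label{thm.sharp}
In each of the following settings there is a system for which stability alternates. It satisfies Assumption~\ref{a.local} and has separable coupling, with $\bD$ dissipative and $\sL$ an orthogonal projection.
\begin{enumerate}
\item[(a)] $N=2$, $n=4$, $\bD$ is symmetric, $f\in C^\infty$, and $A\in\mathcal C(a)$, where $a$ is any prescribed sequence for which (\ref{DC}) fails.
\item[(b)] $N=3$, $n=6$, the network is the directed triangle with unit weights, and $f$ is real analytic near the cycle.
\end{enumerate}
\end{thm}

\section{Discussion and examples}\label{sec.ex}

\subsection{The sufficient condition of \cite{Med}}

Let the columns of $P$ form an orthonormal basis of $\ker\sL$, and let $O=(v,Z)$ be an orthonormal moving frame with $v=\dot u/|\dot u|$. For partial coupling, the hypothesis of \cite{Med} is that the largest eigenvalue of $P^TO\sL_1^sO^TP$ has negative mean. Since $Z^T\dot Z$ is skew-symmetric, the matrix $\sL_1^s$ defined there equals $O^TA^sO-\frac12(v^TAv)I$, where $A^s$ is the symmetric part of $A$. The function $v^TAv=\frac{d}{dt}\log|\dot u|$ has mean zero. The hypothesis is therefore
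\[
\int_0^1\lambda_{\max}(P^TA^sP)\,dt<0 .
\]
Because $B_{11}=I\otimes P^TAP$, it implies $\rho(M_0)<1$. By Lemma~\ref{lem.schur} below, this is (P) with all $k_j=0$. Thus Theorem~\ref{thm.one} contains the main theorem of \cite{Med}, and needs only $f\in C^1$ in that case.

\subsection{Coupling through velocities}

Consider units $\ddot x=F(x,\dot x)$, $x\in\R^d$, with $F=F(x,v)$ smooth and $\sL=\diag(0,I_d)$. For (\ref{master}) we have $B_{11}=0$, $B_{12}=J=I$, $B_{21}=F_x$, and $B_{22}=F_v$. Hence $\sM_0=I$, and the condition of \cite{Med} never holds. From (\ref{rec}),
\[
\tilde\sM=I+\eps\bar F_1+O(\eps^2),\qquad \bar F_1=\int_0^1F_x\,dt,\qquad P_1(z)=\det(zI-\bar F_1).
\]
By Theorem~\ref{thm.all}, such units, with an exponentially stable cycle, synchronize at large $g$ on every dissipative network if and only if all eigenvalues of $\bar F_1$ are real and negative. For the Li\'enard equation $\ddot x+h(x)\dot x+V'(x)=0$, this says that $V''$ has positive mean along the cycle.

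If $d=1$ and $\bar F_1=0$, then $H_2=F_vH_1-\dot H_1$ gives
\[
\tilde\sM=1+\eps^2\bar F_2+O(\eps^3),\qquad \bar F_2=\int_0^1F_xF_v\,dt .
\]
Suppose that $\bar F_2<0$. By (\ref{asym}) below, a dissipative network synchronizes at a rate $\asymp g^{-2}$ if $|\arg\lambda|<\pi/4$ for all $\lambda$. Synchrony is unstable at large $g$ if $|\arg\lambda|>\pi/4$ for some $\lambda$.

\subsection{A linear system driven by a clock}\label{sec.clock}

Given a real $1$-periodic matrix $E(t)$ and an orthogonal projection $\Pi$, consider
\begin{equation}\label{clock}
\dot z=(1+2\pi i)z-|z|^2z,\qquad \dot y=E\Big(\frac{\arg z}{2\pi}\Big)y,\qquad \sL=\diag(I_2,\Pi),
\end{equation}
where $z\in\C\setminus\{0\}$. Along the cycle $u=(e^{2\pi it},0)$, the matrix $A$ is block diagonal. One block is a trigonometric polynomial and the other is $E$. The multipliers of (\ref{master}) are $e^{-\sigma}$, $e^{-2-\sigma}$, and those of
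\begin{equation}\label{driven}
\dot y=(E(t)-\sigma\Pi)y .
\end{equation}
So Assumption~\ref{a.local} holds if (\ref{driven}) is exponentially stable at $\sigma=0$, and for $\re\sigma>0$ stability is decided by (\ref{driven}) alone.

For instance, let $y=(p,q_1,\dots,q_k)$, let $\Pi$ be the projection onto the $q$ variables, and let $E$ be given by
\[
\dot p=-\delta q_k,\qquad \dot q_1=p-q_1,\qquad \dot q_j=q_{j-1}-q_j\quad(2\le j\le k).
\]
The exponents of (\ref{driven}) solve $\nu(\nu+1+\sigma)^k=-\delta$. Assumption~\ref{a.local} holds for small $\delta>0$. For $N=2$ and $\hat\bD=-1$ we get $\gamma(g)\sim\delta g^{-k}$. Thus coefficients of arbitrarily high order can be decisive in (P), even when $l=1$.

\section{The proofs of Theorems~\ref{thm.one} and \ref{thm.all}}\label{sec.proof}

In \S\ref{s.split} we separate the slow and fast variables of (\ref{block}) for complex $g$. In \S\ref{s.exp} we compare the slow monodromy matrix with $\tilde M$. The two theorems are deduced in \S\ref{s.one} and \S\ref{s.all}.

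\subsection{The slow and fast variables}\label{s.split}

Let $b_0=1+\max_{i,k}\|B_{ik}\|$, and put
\[
\chi(g)=\int_0^\infty|e^{-gJs}|\,ds,\qquad \Omega=\{g\in\C:\chi(g)<1/(8b_0)\}.
\]
The set $\Omega$ is open. Call a sector $|\arg g|\le\theta_0$ \emph{admissible} if the spectrum of $e^{i\theta}J$ lies in the open right half-plane for all $|\theta|\le\theta_0$. The positive real axis is admissible. If $J$ has real spectrum, so is every sector with $\theta_0<\pi/2$. In an admissible sector we have $|e^{-gJs}|\le Ce^{-c|g|s}$, and hence $\chi(g)\le C/|g|$.

Set $R(H)=B_{21}+B_{22}H-HB_{11}-HB_{12}H$.

\begin{lem}\label{lem.split}
For $g\in\Omega$, the equation $\dot H+gJH=R(H)$ has a unique periodic solution with $\|H\|\le1$. It is holomorphic in $g$ and real for real $g$. Every periodic $C^1$ matrix $X$ with $\|X\|\le1$ satisfies
\begin{equation}\label{resid}
\|H-X\|\le2\chi(g)\,\|\dot X+gJX-R(X)\| .
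\end{equation}
Let $M(g)$ be the monodromy matrix of $\dot p=(B_{11}+B_{12}H)p$. The multipliers of (\ref{block}) are the eigenvalues of $M(g)$ together with numbers that tend to $0$ as $g\to\infty$, uniformly in each admissible sector.
\end{lem}

\begin{proof}
The periodic solutions are the fixed points of
\[
\mathcal T(H)(t)=\int_0^\infty e^{-gJs}R(H)(t-s)\,ds .
\]
On the unit ball, $R$ is bounded by $4b_0$ and has Lipschitz constant $4b_0$. So $\mathcal T$ maps the ball into itself and contracts by the factor $1/2$. The iterates of $0$ are holomorphic in $g$, real for real $g$, and converge uniformly.

If $W=\dot X+gJX-R(X)$, then $X=\mathcal T(X)+\int_0^\infty e^{-gJs}W(\cdot-s)\,ds$. This gives (\ref{resid}).

Finally, the substitution $q=Hp+w$ makes (\ref{block}) block triangular, with $\dot w=(B_{22}-HB_{12}-gJ)w$. By Gronwall's inequality, the monodromy matrix of this equation is $O(e^{-c|g|})$ in an admissible sector.
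\end{proof}

\subsection{The expansion of the slow monodromy matrix}\label{s.exp}

For $h>0$, put $\|X\|_k=\sum_{j=0}^kh^j\|X^{(j)}\|/j!$. These norms satisfy
\begin{equation}\label{norms}
\|XY\|_k\le\|X\|_k\|Y\|_k,\qquad \|\dot X\|_{k-1}\le\frac kh\|X\|_k .
\end{equation}
Let $\Psi$ be a polynomial in the entries of an $l\times l$ matrix, and write $\Psi(\tilde M(\eps))=\sum\psi_k\eps^k$.

\begin{lem}\label{lem.exp}
Suppose that $B_{ik}\in C^m$ and $\|B_{ik}\|_m\le b$ for all $i,k$, where $b>0$. Put $\beta=(4b+m/h)|J^{-1}|$. Then, for $g\in\Omega$ with $|g|\ge4\beta$,
\begin{equation}\label{trunc}
\Big|\Psi(M(g))-\sum_{k=0}^m\psi_kg^{-k}\Big|\le C|g|\chi(g)\Big(\frac{2\beta}{|g|}\Big)^{m+1},
\end{equation}
where $C$ depends only on $b$, $J$, and $\Psi$.
\end{lem}

\begin{proof}
Define $X_0=0$ and $X_{i+1}=\eps J^{-1}(R(X_i)-\dot X_i)$ for $0\le i\le m$. Each $X_i$ is a polynomial in $\eps$. By (\ref{rec}) and induction, it agrees with $\sum\eps^kH_k$ through order $i$. We claim that for $\beta|\eps|\le1/2$,
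\begin{equation}\label{iter}
\|X_{i+1}-X_i\|_{m-i}\le(\beta|\eps|)^{i+1},\qquad \|X_{i+1}\|_{m-i}\le1,\qquad 0\le i\le m .
\end{equation}
This is clear for $i=0$. If it holds for all smaller indices, then (\ref{norms}) gives
\[
\|X_{i+1}-X_i\|_{m-i}\le|\eps||J^{-1}|(4b+m/h)\|X_i-X_{i-1}\|_{m-i+1}.
\]
This proves the first inequality in (\ref{iter}), and the second follows by summation.

Let $M^{(m)}(\eps)$ be the monodromy matrix of $\dot p=(B_{11}+B_{12}X_m)p$. It is entire in $\eps$, bounded by $e^{2b}$ for $|\eps|\le1/(2\beta)$, and agrees with $\tilde M$ through order $m$. By Cauchy's estimates,
\[
\Big|\Psi(M^{(m)}(\eps))-\sum_{k=0}^m\psi_k\eps^k\Big|\le C(2\beta|\eps|)^{m+1},\qquad |\eps|\le\frac1{4\beta}.
\]
For $\eps=1/g$ we have $\dot X_m+gJX_m-R(X_m)=gJ(X_m-X_{m+1})$. Hence (\ref{resid}), (\ref{iter}), and variation of constants give
\[
|M(g)-M^{(m)}(1/g)|\le be^{2b}\|H-X_m\|\le C|g|\chi(g)(\beta/|g|)^{m+1}.
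\]
Since $|g|\chi(g)\ge|J^{-1}|$, the last two estimates yield (\ref{trunc}).
\end{proof}

In particular, if $f\in C^{m+1}$, then uniformly in each admissible sector
\begin{equation}\label{asym}
\Psi(M(g))=\sum_{k=0}^m\psi_kg^{-k}+O(|g|^{-m-1}).
\end{equation}
This expansion says nothing about the sign of $\Psi(M(g))$ when all $\psi_k$ vanish. The next lemma deals with that case.

\begin{lem}\label{lem.unique}
Let $A$ be quasianalytic, and let $J$ have real spectrum. If $\Psi(\tilde M(\eps))$ is the zero series, then $\Psi(M(g))=0$ for all large real $g$.
\end{lem}

\begin{proof}
After multiplying the sequence $a$ by a constant, we may assume that $\|B_{ik}^{(j)}\|\le(ja_j)^j$ for $j\ge1$. Given $m\ge1$, take $h=1/(2ea_m)$. Since $j^j\le e^jj!$, we get $\|B_{ik}\|_m\le\|B_{ik}\|+\sum_{j\ge1}2^{-j}\le b_0$. So Lemma~\ref{lem.exp} applies with $b=b_0$ and $4\beta\le C_1ma_m$, where $C_1$ does not depend on $m$.

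Let $m(x)$ be the number of indices $m\ge1$ with $C_1ma_m\le x$. Taking $m=m(|g|)$ in (\ref{trunc}), we obtain, for $g\in\Omega$ of large modulus,
\begin{equation}\label{flat}
|\Psi(M(g))|\le C|g|\,2^{-m(|g|)},\qquad\text{where}\quad
\int_0^\infty\frac{m(x)}{x^2}\,dx=\sum_{m\ge1}\frac1{C_1ma_m}=\infty .
\end{equation}

Let $d$ be the size of $J$. The eigenvalues of $J$ are positive, so for $\re g>0$,
\[
|e^{-gJs}|\le C(1+|g|s)^de^{-cs\re g},\qquad \chi(g)\le\frac{C|g|^d}{(\re g)^{d+1}} .
\]
Fix $\alpha\in(d/(d+1),1)$ and put $g(w)=w+w^\alpha$. If $\re w$ is large, then $|w|/2\le|g(w)|\le2|w|$ and $\re g(w)\ge|w|^\alpha\cos(\alpha\pi/2)$. Therefore $g(w)\in\Omega$ on a closed half-plane $\re w\ge w_0$.

The function $F(w)=\Psi(M(g(w)))$ is holomorphic and bounded on this half-plane. By (\ref{flat}),
\[
\int_{-\infty}^\infty\frac{\log|F(w_0+iy)|}{1+y^2}\,dy=-\infty .
\]
For a bounded holomorphic function in a half-plane, this integral is finite unless the function vanishes identically \cite[Ch.~III]{Koosis}. Hence $F\equiv0$.
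\end{proof}

\subsection{A single coupling operator}\label{s.one}

\begin{lem}\label{lem.schur}
A real $l\times l$ matrix $M$ has $\rho(M)<1$ if and only if $\Delta_j(M)>0$ for all $j$. In that case, with $\delta=1-\rho(M)^2$,
\[
\Delta_j\ge\delta^{l^2-j},\qquad \delta\asymp\min_{1\le j\le l^2}(\Delta_0/\Delta_j)^{1/j},
\]
where the constants depend only on $l$.
\end{lem}

\begin{proof}
The roots of (\ref{Delta}) are $\mu\mu'-1$, where $\mu$ and $\mu'$ are eigenvalues of $M$. One of them is $\rho(M)^2-1$. If all coefficients are positive, this root is negative.

Conversely, if $\delta>0$, all roots have real part at most $-\delta$. Factoring the polynomial into real linear and quadratic factors, we see that its coefficients dominate those of $(z+\delta)^{l^2}$.

Finally, $1/\delta$ is the largest modulus of a root of the monic polynomial $\sum_j(\Delta_j/\Delta_0)z^{l^2-j}$. This modulus is at most $2\max_{j\ge1}(\Delta_j/\Delta_0)^{1/j}$, while Vieta's formulas give $\Delta_j/\Delta_0\le\binom{l^2}{j}\delta^{-j}$.
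\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.one}]
If $l=0$, then $r(g)\to0$ by Lemma~\ref{lem.split}. Let $l\ge1$. Since $M(g)\to M_0$ and $M_0$ is invertible, the same lemma shows that $r(g)=\rho(M(g))$ for large $g$, and that this number stays away from $0$. Thus $\gamma\asymp1-r^2$ whenever $g$ is large and $r<1$.

(a) By (P) and (\ref{asym}), $\Delta_j(M(g))\asymp g^{-k_j}$. Both assertions follow from Lemma~\ref{lem.schur}.

(b) On the given unbounded set, Lemma~\ref{lem.schur} gives $\Delta_j(M(g))\ge cg^{-Kl^2}$. By (\ref{asym}), the series $\Delta_j(\tilde M)$ can neither vanish nor begin with a negative coefficient.

(c) If (P) fails, some series $\Delta_j(\tilde M)$ either begins with a negative coefficient or vanishes. By (\ref{asym}) in the first case and Lemma~\ref{lem.unique} in the second, $\Delta_j(M(g))\le0$ for all large $g$. Lemma~\ref{lem.schur} then gives $r(g)\ge1$.
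\end{proof}

\subsection{All dissipative networks}\label{s.all}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
We apply Lemmas~\ref{lem.split} and \ref{lem.exp} to (\ref{master}) and denote its slow monodromy matrix by $\sM(\sigma)$. Every sector $|\arg\sigma|\le\theta_0<\pi/2$ is admissible.

Let $\mu$ be an eigenvalue of $\sM_0$ of modulus $1$ and multiplicity $m$. Write
\[
\det(\mu(1+w)I-M)=\sum_jd_j(M)w^j,
\]
and let $o_j\le\infty$ be the order of the series $d_j(\tilde\sM)$. Then $o_m=0$, and $o_j\ge1$ for $j<m$. For $\alpha>0$, put $\phi(\alpha)=\min_j(o_j+\alpha j)$. Let $Q_\alpha(z)=\sum d_j^*z^j$, where the sum is over the minimizing indices and $d_j^*$ is the leading coefficient of $d_j(\tilde\sM)$. By (\ref{asym}), as $\sigma\to\infty$ in an admissible sector,
\begin{equation}\label{newton}
\sigma^{\phi(\alpha)}\det\big(\mu(1+z\sigma^{-\alpha})I-\sM(\sigma)\big)\longrightarrow Q_\alpha(z)
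\end{equation}
locally uniformly in $z$. By Hurwitz's theorem, each root $z$ of $Q_\alpha$ gives an eigenvalue $\mu(1+(z+o(1))\sigma^{-\alpha})$ of $\sM(\sigma)$, counting multiplicities.

\emph{(iii) implies (i) and the last assertion.} Under (U), $\phi(1)=m$ and $Q_1=P_\mu$ has degree $m$. The $m$ eigenvalues of $\sM(\sigma)$ near $\mu$ therefore have squared moduli
\[
1+2z\re(1/\sigma)+o(1/|\sigma|),\qquad z<0 .
\]
These are less than $1$ for large $\sigma$ with $|\arg\sigma|\le\theta_0$. The multipliers that do not approach the unit circle tend to points of the open unit disc. This proves the last assertion of the theorem. It implies (i), because the eigenvalues of $-\hat\bD$ have positive real parts when $\bD$ is dissipative.

Clearly (i) implies (ii).

\emph{(ii) implies (iii).} For $|\theta|<\pi/2$, let $R_\theta$ be the rotation of $\R^2$ through $\theta$. The matrix $\bD=-\bS^T(\bS\bS^T)^{-1}R_\theta\bS$ has $\hat\bD=-R_\theta$, so it is dissipative. Thus, for each such $\theta$,
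\begin{equation}\label{rays}
\rho(\sM(se^{i\theta}))<1\quad\text{for all large }s .
\end{equation}
In particular, the eigenvalues of $\sM_0$ lie in the closed unit disc. Fix $\mu$ as above.

We first show that $o_0<\infty$. For large integers $k$, the sets
\[
\{\theta\in[-\pi/4,\pi/4]:\ \rho(\sM(se^{i\theta}))\le1\text{ for all }s\ge k\}
\]
are closed, and they cover the interval. By Baire's theorem, $\rho(\sM)\le1$ on a domain $\Sigma=\{|\sigma|>k,\ \theta_1<\arg\sigma<\theta_2\}$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{Ves}. So (\ref{rays}) and the maximum principle give $\rho(\sM)<1$ throughout $\Sigma$.

The function $\Theta=\tr\log(I-\sM/\mu)$, defined by the power series of the logarithm, is thus holomorphic in $\Sigma$, and $|\im\Theta|\le n\pi/2$. The gradient estimate for bounded harmonic functions gives $|\Theta'(\sigma)|\le C/|\sigma|$ far out on the bisector of $\Sigma$. There $|d_0(\sM)|=|e^\Theta|\ge c|\sigma|^{-C}$. By (\ref{asym}), $o_0<\infty$.

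The rest is a Newton polygon argument (cf.\ \cite{BO}). For small $\alpha$ the only minimizing index is $m$, and for large $\alpha$ it is $0$. So the piecewise linear function $\phi$ has at least one corner. At a corner $\alpha$, the polynomial $Q_\alpha$ has a nonzero root. By (\ref{newton}) and (\ref{rays}), each nonzero root $z$ satisfies
\[
\re(ze^{-i\alpha\theta})\le0\qquad\text{for all }|\theta|<\pi/2 .
\]
This forces $\re z<0$ and $\alpha\le1$. If $\alpha=1$, it also forces $z$ to be real.

Suppose that $\alpha<1$. Corners are rational, so $\alpha$ has a reduced denominator $k\ge2$. The minimizing indices are congruent modulo $k$. Hence the set of nonzero roots of $Q_\alpha$ is invariant under rotation through $2\pi/k$, and it cannot lie in $\re z<0$. This is a contradiction.

Therefore $\alpha=1$ is the only corner, and both $0$ and $m$ are minimizing there. So $\phi(1)=m$, $Q_1(0)\ne0$, and (\ref{U}) holds with $P_\mu=Q_1$, all of whose roots are negative.
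\end{proof}

\section{The proof of Theorem~\ref{thm.sharp}}\label{sec.sharp}

Both examples have the form (\ref{clock}), with $y=(p,q)$ and $\Pi(p,q)=(0,q)$. Equation (\ref{driven}) will be
\begin{equation}\label{two}
\dot p=b(t)q,\qquad \dot q=c(t)p-\zeta q,\qquad \zeta=\zeta_0+\sigma .
\end{equation}
The product of its two multipliers is $e^{-\zeta}$.

\subsection{Two smooth oscillators}

Take real $p,q$, $\zeta_0=1$, and $\bD=-\frac12\bS^T\bS$ with $N=2$. Then $\hat\bD=-1$ and $\sigma=g$.

Since (\ref{DC}) fails, there is a smooth $\varphi\ge0$ supported in $[0,1/4]$, with integral $1$ and $\|\varphi^{(j)}\|\le(Cja_j)^j$. It is an infinite convolution of normalized indicator functions of intervals, whose lengths are proportional to $1/a_1,1/a_1,1/(2a_2),1/(3a_3),\dots$ \cite[Theorem~1.3.5]{Hor}. Put $t_j=2^{-j^2-1}$ and define, on $[0,1]$,
\[
c(t)=\varphi(t),\qquad b(t)=\sum_{j\ge1}(-10)^{-j}\varphi(t-\tfrac12-t_j).
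\]
The periodic extensions of these functions belong to $\mathcal C(a)$.

The support of $c$ precedes that of $b$. Direct integration therefore shows that the monodromy matrix of (\ref{two}) has trace $1+e^{-\zeta}+I(\zeta)$, where
\[
I(\zeta)=\int_0^1\!\!\int_0^1b(t)c(s)e^{-\zeta(t-s)}\,ds\,dt,\qquad |I(\zeta)|\le\tfrac19\quad(\zeta>0).
\]
Both multipliers lie in the open unit disc if $I<0$, and one of them exceeds $1$ if $I>0$. Moreover, $I(\zeta)$ is a positive multiple of $\sum_{j\ge1}(-10)^{-j}e^{-\zeta t_j}$.

At $\zeta=1$ this sum is at most $-e^{-1/4}/10+1/90<0$, so Assumption~\ref{a.local} holds. At $\zeta=1/t_j$, the $j$th term has modulus $10^{-j}/e$. The later terms total at most $10^{-j}/9$, and the earlier ones at most $\exp(-2^{2j-1})$. Hence $I(1/t_j)$ has the sign $(-1)^j$ for large $j$. This proves part (a).

\subsection{The directed triangle: the slow exponent}

For the directed triangle, $(\bD x)_i=x_{i+1}-x_i$ with indices modulo $3$, and
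\[
\hat\bD=\begin{pmatrix}-1&1\\-1&-2\end{pmatrix}.
\]
So $\bD$ is dissipative. The eigenvalues of $-\hat\bD$ are $\sqrt3\,\omega$ and $\sqrt3\,\bar\omega$, where $\omega=e^{i\pi/6}$.

We now let $p,q,b,c$ be complex, regard $\C^2$ as $\R^4$, and put
\[
\zeta=\omega s+i\pi,\qquad \zeta_0=4\pi\omega+i\pi .
\]
The complexification of the real system is the direct sum of the complex system and its conjugate. Hence the moduli of the multipliers of (\ref{driven}), for the two eigenvalues taken together, are those of (\ref{two}) at
\begin{equation}\label{halflines}
s=4\pi+\sqrt3\,g\qquad\text{and}\qquad s=4\pi+\sqrt3\,g\,\bar\omega^2 .
\end{equation}
We will prescribe the real part of the slow exponent at the points $z_j=4\pi j$, $j\ge1$, of the first half-line, and keep it negative far out on the second.

For $k\in\Z$, let
\[
s_k=-i\pi(2k+1)\bar\omega,\qquad \Gamma_k=\{|s-s_k|=1\},\qquad w_k=\frac{e^{-\sqrt3\pi|k|/8}}{(1+|k|)^2}.
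\]
The closed unit discs around the points $s_k$ and $\bar s_k$ are disjoint and do not meet the real axis. Given $v\in\ell^2(\Z)$, with norm $\|v\|_2$, define the Fourier coefficients of $b$ and $c$ by
\[
c_k=w_k|v_k|^{1/2},\qquad b_{-k}=\omega w_kv_k|v_k|^{-1/2},
\]
with $b_{-k}=0$ if $v_k=0$. Then $b$ and $c$ are real analytic functions of $t$, and $b_{-k}c_k=\omega w_k^2v_k$.

The next lemma uses a weighted perturbation series of a kind familiar from the theory of periodic Dirac operators \cite{DM}.

\begin{lem}\label{lem.nu}
If $\|v\|_2$ is small, then for $s$ in $G=\{s:|s-s_k|>3/4\text{ for all }k\}$, equation (\ref{two}) has a Floquet exponent $\nu(s)=O(\|v\|_2)$. Outside the circles $\Gamma_k$,
\begin{equation}\label{nu}
\nu(s)=\sum_k\frac{w_k^2v_k}{s-s_k}+\sum_k\frac1{2\pi i}\oint_{\Gamma_k}\frac{e_k(\xi)}{s-\xi}\,d\xi,
\end{equation}
where the functions $e_k$ satisfy
\begin{equation}\label{ek}
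\sum_kw_k^{-4}\max_{\Gamma_k}|e_k|^2\le C\|v\|_2^4 .
\end{equation}
For fixed $s$, the value $\nu(s)$ is continuous in $v$ with respect to coordinatewise convergence in a small ball of $\ell^2$.
\end{lem}

\begin{proof}
A solution $e^{\nu t}\big(\sum p_je^{2\pi ijt},\sum q_ke^{2\pi ikt}\big)$ is determined by
\[
(\nu+2\pi ij)p_j=\sum_kb_{j-k}q_k,\qquad (\nu+\omega(s-s_k))q_k=\sum_jc_{k-j}p_j .
\]
Let $|\nu|\le1/4$ and $s\in G$. All factors on the left, except the one with $j=0$, have modulus at least $1/2$. Set $p_0=1$ and solve the other equations by a Neumann series in $\ell^1$. The remaining equation is $\nu=\Phi(\nu,s)$, where
\[
\Phi(\nu,s)=\sum\ \prod_{r=1}^m\frac{c_{k_r-j_{r-1}}\,b_{j_r-k_r}}{\nu+\omega(s-s_{k_r})}\ \prod_{r=1}^{m-1}\frac1{\nu+2\pi ij_r}.
\]
The sum is over all integer paths $0=j_0,k_1,j_1,\dots,k_m,j_m=0$ with $m\ge1$ and $j_1,\dots,j_{m-1}\ne0$.

The even sequence $x_k=w_k(|v_k|^{1/2}+|v_{-k}|^{1/2})$ dominates $|b_k|$ and $|c_k|$. The series for $\Phi$ is therefore majorized by $\sum_m(2\|x\|_{\ell^1})^{2m}\le C\|v\|_2$. By Cauchy's estimate, $\Phi(\cdot,s)$ is a contraction of the disc $|\nu|\le1/8$, with constant $O(\|v\|_2)$. Its fixed point $\nu(s)$ is holomorphic in $G$, is $O(\|v\|_2)$, and tends to $0$ as $s\to+\infty$. Coordinatewise convergence of $v$ in a ball implies $\ell^1$ convergence of the coefficients of $b$ and $c$. This gives the asserted continuity.

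Let $\Phi_k$ be the sum over the paths with all $k_r\ne k$. Its fixed point $\nu_k(s)$ is holomorphic on and inside $\Gamma_k$. Splitting each remaining path at the first $r$ with $k_r=k$, we get
\[
\Big|\Phi-\Phi_k-\frac{\omega w_k^2v_k}{\nu+\omega(s-s_k)}\Big|\le w_k^2h_k,\qquad
h_k=\sum_{\substack{r,r'\ge1\\ r+r'\ge4}}2^{r+r'}\,\frac{(x^{*r})_k}{w_k}\,\frac{(x^{*r'})_k}{w_k},
\]
where $x^{*r}$ is the $r$th convolution power.

Put $\|x\|_w=\|(x_k/w_k)\|_{\ell^4}$. We have $(1+|j+k|)^2\le2(1+|j|)^2+2(1+|k|)^2$ and $\sum_ke^{\sqrt3\pi|k|/8}|x_k|\le C\|x\|_w$. Young's inequality then gives $\|x*x'\|_w\le C\|x\|_w\|x'\|_w$. Since $\|x\|_w\le2\|v\|_2^{1/2}$, H\"older's inequality yields $\|h\|_2\le C\|v\|_2^2$.

On $\Gamma_k$,
\[
\nu-\nu_k=(\Phi-\Phi_k)(\nu,s)+\Phi_k(\nu,s)-\Phi_k(\nu_k,s)=\big(1+O(\|v\|_2)\big)(\Phi-\Phi_k)(\nu,s).
\]
Thus $e_k=\nu-\nu_k-w_k^2v_k/(s-s_k)$ satisfies $|e_k|\le Cw_k^2(\|v\|_2|v_k|+h_k)$, which proves (\ref{ek}).

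Since $\nu_k$ is holomorphic inside $\Gamma_k$, the $k$th terms on the right of (\ref{nu}) together form the principal part of the Laurent series of $\nu$ on $\Gamma_k$. The difference of the two sides of (\ref{nu}) therefore extends to an entire function. It is bounded where all $|s-s_k|\ge2$, hence everywhere by the maximum principle, and it tends to $0$ as $s\to+\infty$. So it vanishes.
\end{proof}

\subsection{The directed triangle: interpolation}

Regard $\ell^2$ as a real Hilbert space, and define
\[
\Lambda_j(v)=\re\sum_k\frac{w_k^2v_k}{z_j-s_k},\qquad j\ge1 .
\]
For a finite sum $Y(s)=\sum_{j\ge1}\alpha_j/(z_j-s)$ with real $\alpha_j$, the functional $\sum\alpha_j\Lambda_j$ has norm
\[
\|Y\|_*=\Big(\sum_kw_k^4|Y(s_k)|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem.interp}
There are positive constants $C$ and $C_j$ such that, for all such $Y$,
\begin{equation}\label{sample}
\sum_kw_k^4\max_{\Gamma_k}|Y|^2\le C\|Y\|_*^2,\qquad |\alpha_j|\le C_j\|Y\|_* .
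\end{equation}
Moreover, there is $v^0\in\ell^2$ with $\Lambda_j(v^0)=0$ for all $j\ge1$ and $\sum_kw_k^2v^0_k=i$.
\end{lem}

\begin{proof}
Consider
\[
T(s)=\frac{\sin(s/4)}{s(s+4\pi)(s+8\pi)(s+12\pi)\cosh(\omega s/2)\cosh(\bar\omega s/2)} .
\]
This function is real on the real axis. It has simple zeros at $4\pi j$ for $j\ge1$ and for $j\le-4$, and its only poles are simple ones at $s_k$ and $\bar s_k$. At distance at least $1$ from the poles,
\[
|\cosh(\omega s/2)\cosh(\bar\omega s/2)|\asymp\exp\max\Big(\frac{\sqrt3}2|\re s|,\ \frac12|\im s|\Big),
\]
so $T$ decays exponentially there. Since $|\re s_k|=|s_k|/2$ and $|\im s_k|=\sqrt3|s_k|/2$, we have $|T|\asymp w_k^2$ on $\Gamma_k$. Likewise, the residue $\tau_k$ of $T$ at $s_k$ satisfies $|\tau_k|\asymp w_k^2$.

Let $Y$ be any real rational function, bounded at infinity, whose poles are simple and are zeros of $T$. The residue theorem on the circles $|s|=2\pi m$, $m\to\infty$, gives
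\begin{equation}\label{lagr}
T(s)Y(s)=\sum_r\Big(\frac{\tau_rY(s_r)}{s-s_r}+\frac{\overline{\tau_rY(s_r)}}{s-\bar s_r}\Big).
\end{equation}
For $s\in\Gamma_k$ we have
\[
\frac1{s-s_r}=\frac{i\omega}{2\pi(k-r)}+O(|k-r|^{-2})\quad(r\ne k),\qquad
\frac1{|s-\bar s_r|}\le\frac C{1+|k|+|r|}.
\]
By Hilbert's inequalities \cite{HLP}, the matrices $(1/(k-r))_{k\ne r}$ and $(1/(1+|k|+|r|))$ are bounded on $\ell^2(\Z)$. Hence $\sum_k\max_{\Gamma_k}|TY|^2\le C\|Y\|_*^2$, which is the first bound in (\ref{sample}). At $s=z_j$ the left side of (\ref{lagr}) equals $-T'(z_j)\alpha_j$. The Cauchy--Schwarz inequality then gives the second bound.

The function $T_1(s)=\sum_k\tau_k/(s-s_k)$ is meromorphic and not identically zero. It is bounded in the half-plane $\re(\omega s)<-1$. The points $4\pi j$, $j\le-4$, lie in this half-plane and violate the Blaschke condition there. So $T_1(z)\ne0$ at one of them, say $z$. By (\ref{lagr}) with $Y=1$, we have $2\re T_1(z)=T(z)=0$.

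Put $v^0_k=\tau_kw_k^{-2}/(z-s_k)$. Then $v^0\in\ell^2$, and $\sum w_k^2v_k^0=T_1(z)$ is nonzero and purely imaginary. Formula (\ref{lagr}) with $Y(s)=1/(z-s)$ gives $2\Lambda_j(v^0)=T(z_j)/(z-z_j)=0$. It remains to multiply $v^0$ by a real number.
\end{proof}

We can now finish the proof of part (b). For small $\eta>0$, put $\delta_j=(-1)^j\eta^22^{-j}/C_j$. We look for $v=\eta v^0+v'$ such that
\begin{equation}\label{target}
\|v'\|_2\le\eta^{3/2},\qquad \re\nu(z_j)=\delta_j\quad\text{for all }j\ge1 .
\end{equation}

Fix $m$, and let $V_m$ be the real span of the vectors in $\ell^2$ that represent $\Lambda_1,\dots,\Lambda_m$. By (\ref{sample}), these vectors are linearly independent. Given $v'\in V_m$ with $\|v'\|_2\le\eta^{3/2}$, form $v=\eta v^0+v'$ and its exponent $\nu$. Let $v''$ be the unique vector in $V_m$ with
\[
\Lambda_j(v'')=\delta_j-\big(\re\nu(z_j)-\Lambda_j(v)\big),\qquad 1\le j\le m .
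\]
For $Y=\sum_{j=1}^m\alpha_j/(z_j-s)$, formulas (\ref{nu}), (\ref{ek}), and (\ref{sample}) give
\[
\Big|\sum_j\alpha_j\Lambda_j(v'')\Big|\le\sum_j|\alpha_j\delta_j|+\sum_k\max_{\Gamma_k}|e_k|\max_{\Gamma_k}|Y|\le C\eta^2\|Y\|_* .
\]
Since $v''\in V_m$, this means that $\|v''\|_2\le C\eta^2$, with $C$ independent of $m$.

For small $\eta$, the continuous map $v'\mapsto v''$ thus sends the closed ball of radius $\eta^{3/2}$ in $V_m$ into itself. By Brouwer's theorem it has a fixed point. Since $\Lambda_j(v)=\Lambda_j(v')$, the fixed point satisfies $\re\nu(z_j)=\delta_j$ for $j\le m$. Let $m\to\infty$ along a subsequence on which the fixed points converge coordinatewise. By Lemma~\ref{lem.nu}, the limit satisfies (\ref{target}).

On both half-lines (\ref{halflines}) we have $\re\zeta\ge2\sqrt3\,\pi$, so the second multiplier $e^{-\zeta-\nu}$ lies in the open unit disc. At $g=0$ we have $s=z_1$ and $\re\nu=\delta_1<0$. Hence Assumption~\ref{a.local} holds.

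On the second half-line, the distance from $s$ to the circles $\Gamma_k$ is at least a fixed multiple of $|s|$. By (\ref{nu}) and dominated convergence, $s\nu(s)$ tends there to
\[
\sum_kw_k^2v_k+\sum_k\frac1{2\pi i}\oint_{\Gamma_k}e_k(\xi)\,d\xi=i\eta+O(\eta^{3/2}).
\]
Since $1/s\sim\omega^2/(\sqrt3\,g)$ and $\re(i\omega^2)=-\sqrt3/2$, we get $\re\nu<0$ on this half-line for all large $g$, provided $\eta$ is small.

At $g_j=4\pi(j-1)/\sqrt3$, the first value of $s$ in (\ref{halflines}) is $z_j$. By (\ref{target}), $r(g_j)>1$ for every even $j$, and $r(g_j)<1$ for every large odd $j$. This completes the proof of Theorem~\ref{thm.sharp}. \qed

\begin{thebibliography}{99}
\bibitem{BO} J.~V. Burke and M.~L. Overton, Stable perturbations of nonsymmetric matrices, \emph{Linear Algebra Appl.} 171 (1992), 249--273.
\bibitem{Chang} K.~W. Chang, Singular perturbations of a general boundary value problem, \emph{SIAM J. Math. Anal.} 3 (1972), 520--526.
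\bibitem{DM} P. Djakov and B. Mityagin, Instability zones of periodic 1-dimensional Schr\"odinger and Dirac operators, \emph{Russian Math. Surveys} 61 (2006), 663--766.
\bibitem{DCH} Z. Duan, G. Chen, and L. Huang, Disconnected synchronized regions of complex dynamical networks, arXiv:0706.2899.
\bibitem{Hale} J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd ed., Krieger, 1980.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{KKO} P. Kokotovi\'c, H.~K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}, Academic Press, 1986.
\bibitem{Koosis} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{LS} J.~G. Lee and H. Shim, A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling, \emph{Automatica} 117 (2020), 108952; arXiv:1804.00638.
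\bibitem{Med} G.~S. Medvedev, Synchronization of coupled limit cycles, \emph{J. Nonlinear Sci.} 21 (2011), 441--464; arXiv:1005.4074.
\bibitem{Nei} A.~I. Neishtadt, The separation of motions in systems with rapidly rotating phase, \emph{J. Appl. Math. Mech.} 48 (1984), 133--139.
\bibitem{PSK} S.~K. Pandey, S. Sen, and I.~N. Kar, A necessary and sufficient condition for local synchronization in nonlinear oscillator networks, arXiv:2404.06752.
\bibitem{PL} E. Panteley and A. Lor\'{\i}a, Synchronization and dynamic consensus of heterogeneous networked systems, \emph{IEEE Trans. Automat. Control} 62 (2017), 3758--3773.
\bibitem{PC} L.~M. Pecora and T.~L. Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.} 80 (1998), 2109--2112.
\bibitem{PERV} T. Pereira, J. Eldering, M. Rasmussen, and A. Veneziani, Towards a theory for diffusive coupling functions allowing persistent synchronization, \emph{Nonlinearity} 27 (2014), 501--525.
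\bibitem{PN} A. Pogromsky and H. Nijmeijer, Cooperative oscillatory behavior of mutually coupled dynamical systems, \emph{IEEE Trans. Circuits Syst. I} 48 (2001), 152--162.
\bibitem{SAJP} S.~Y. Shafi, M. Arcak, M. Jovanovi\'c, and A.~K. Packard, Synchronization of diffusively-coupled limit cycle oscillators, \emph{Automatica} 49 (2013), 3613--3622.
\bibitem{Ves} E. Vesentini, On the subharmonicity of the spectral radius, \emph{Boll. Un. Mat. Ital.} (4) 1 (1968), 427--429.
\bibitem{XS} T. Xia and L. Scardovi, Output-feedback synchronizability of linear time-invariant systems, arXiv:1512.01910.
\end{thebibliography}

\end{document}
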